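# Associative Recall in Sigmoid Autoencoders Occurs Only in a Window of Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterating an overparameterized autoencoder can recover a training example from a corrupted copy. For sigmoid networks, the existing explanation sends the width to infinity and finds that examples of large norm $r$ are stable fixed points. We solve the training dynamics at finite width $m\asymp r^\gamma$, for every $\gamma>0$, with both layers trained by gradient flow from random initialization. For arbitrary non-parallel data, the learned map outside thin tubes is a support vector regression whose tolerance is set by the width. For nearly orthogonal data, the examples are attractors for every $\gamma$, but whether they can be recalled depends sharply on $\gamma$. If $1<\gamma<2$, every input within almost $45^\circ$ of an example converges exactly to it, and this angle is optimal. Both ends of the window are sharp. In the Neural Tangent Kernel (NTK) regime, which begins at $\gamma=4$, all inputs of norm comparable to $r$ outside thin tubes collapse into a spurious attracting set.

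## 1. Introduction

An associative memory has two tasks. It must *store* each pattern as a stable state, and it must *recall* the pattern from a substantially corrupted cue (Hopfield, 1982). Radhakrishnan et al. (2020) observed that trained autoencoders do both. They proved storage for one example under a special initialization and left the case of several examples open.

Jiang & Pehlevan (2020) treated several examples in the NTK limit. They argued that the Jacobian norm at each example is asymptotically at most $1/2$ when the input norm is large. In their experiments at fixed width, however, the eigenvalues fall towards zero as the norm grows. Their discussion of this regime is informal, and they study basins of attraction only numerically. Two questions remain: what does a finite network learn, and does its local stability produce recall?

We answer both for the same two-layer model.

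- We reduce gradient flow, at every polynomial width, to an explicit convex problem. Its **implicit bias** is support vector regression (Theorem 1).
- We compute the trained Jacobian. Its top eigenvalue passes from $1/2$ to $0$ along an explicit curve at $m\asymp r^4$ (Theorem 2).
- We prove **exact recall** up to the optimal angle when $1<\gamma<2$, and prove that it **fails** on both sides of this window (Theorem 3).

For nearly orthogonal examples the picture is as follows.

| Width $m\asymp r^\gamma$ | Limiting top eigenvalue | Fate of a corrupted example |
|---|---|---|
| $\gamma<1$ | $0$ | can be caught by a spurious fixed point |
| $1<\gamma<2$ | $0$ | converges to the example |
| $2<\gamma<4$ | $0$ | stalls at distance $\asymp\sqrt m\log r/r$ |
| $\gamma=4$ | in $(0,1/2)$ | collapses to norm $O(1)$ |
| $\gamma>4$ | $1/2$ | collapses to norm $O(1)$ |

The kernel limit therefore predicts storage correctly, but at large norm it describes networks that cannot recall. The Jacobian does not detect this failure, since it tends to zero on both sides of $\gamma=2$.

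## 2. Related Work

**Autoencoders as Memories:** The two papers above are the closest work. Our change of variable (2) is in the spirit of the conserved quantity that Radhakrishnan et al. (2020) use for one example. Iatropoulos et al. (2022) build memories from fixed kernels, and Berlyand et al. (2026) prove contraction results for untrained random autoencoders. These results do not determine the basins of a finite network whose two layers are trained on several examples.

**Kernel and Feature-Learning Regimes:** Sufficiently wide networks follow their linearization (Jacot et al., 2018; Chizat et al., 2019). We borrow the Gram matrix bootstrap of Du et al. (2019), but apply it only to the output layer, because the full tangent kernel changes here. Woodworth et al. (2020) solve the crossover out of the kernel regime for diagonal linear networks. Boursier et al. (2022) find the square-loss bias of ReLU networks for orthogonal inputs and small initialization. Theorem 1 describes a whole crossover for a nonlinear network and arbitrary non-parallel inputs.

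**Smooth Functions plus Spikes:** Haas et al. (2023) design kernels and activations whose interpolants are a ridge regression plus narrow spikes. In our setting spikes form without such a design. Their response is nonlinear, which replaces the square loss of ridge regression by the $\varepsilon$-insensitive constraint of Vapnik (1995).

## 3. Preliminaries

### 3.1 Neural Networks

With $\sigma(z)=1/(1+e^{-z})$, let
$$F(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(w_j\cdot x),\qquad f=F/\sqrt d .$$
The vectors $a_j,w_j\in\mathbb R^d$ start as independent standard Gaussians. The network of Jiang & Pehlevan (2020) is $x'\mapsto F(x'/\sqrt d)$, so $f$ is their map with lengths measured in units of $\sqrt d$.

**Inputs:** The examples are $x_i=ru_i$ for $1\le i\le n$, where the $u_i$ are unit vectors and no two are parallel. Put $U=(u_1,\dots,u_n)$, $G=U^TU$ and $y_i=\sqrt d\,x_i$.

**Autoencoder:** Both layers follow gradient flow on $\frac12\sum_i|F(x_i)-y_i|^2$. Unless a time is indicated, $F$, $f$ and the Jacobian $J=\partial f/\partial x$ refer to the end of training.

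**Scaling:** We fix $d,n,U$ and let $r\to\infty$ with $\log m/\log r\to\gamma\in(0,\infty)$. We write
$$\beta=r^2/\sqrt m,\qquad \ell=\log r .$$
"With high probability" means with probability tending to one over the initialization.

### 3.2 The Saturated Kernel

For unit vectors $u,u'$ and a standard Gaussian $w$, let
$$k(u,u')=\Pr(w\cdot u>0,\ w\cdot u'>0)=\frac14+\frac{\arcsin(u\cdot u')}{2\pi}.$$
The matrix $K_{il}=k(u_i,u_l)$ is positive definite, because the half-space indicators jump across distinct hyperplanes and are therefore linearly independent. We sometimes assume
$$\|G-I\|\operatorname{cond}(K)<1. \tag{1}$$

For $\varepsilon\in[0,\infty]$, let $S_\varepsilon$ be the $\mathbb R^d$-valued function of least norm in the reproducing kernel Hilbert space of $k$, subject to $|S_\varepsilon(u_i)-u_i|\le\varepsilon$ for all $i$. This is support vector regression with tolerance $\varepsilon$.

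### 3.3 Iterative Maps, Storage and Recall

A fixed point $x_i$ is an attractor if $\|J(x_i)\|<1$. It is *recalled* from $x$ if the iterates $f^k(x)$ converge to $x_i$.

Write $\hat x=x/|x|$. Let $\rho_i(x)$ be the distance from $x$ to the line $\mathbb Ru_i$, and let $\rho=\min_i\rho_i$. Define the shell and the tubes
$$\Omega=\{r/C_\Omega\le|x|\le C_\Omega r\},\qquad \mathcal T=\{\rho(x)\le\ell^{C_0}\}.$$
Here $C_\Omega>1$ is any constant and $C_0$ is a sufficiently large constant. The angular radius of the tubes in $\Omega$ is $r^{-1+o(1)}$.

## 4. Theoretical Results

### 4.1 Gradient Flow at Every Width

At large norm, a hidden weight moves only if its neuron is unsaturated on some example. Most such neurons are unsaturated on exactly one example, and their motion can be integrated. Set
$$\Psi(z)=2z+2\sinh z,\qquad Z(z,s)=\Psi^{-1}(\Psi(z)+s). \tag{2}$$
Since $\Psi'=1/\sigma'$, the map $Z$ is the flow of $dz/ds=\sigma'(z)$. Define
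$$A(s)=\int\big[\sigma(Z(z,s))-\sigma(z)\big]\,dz,\qquad B(s)=\int Z(z,s)\,\sigma'(Z(z,s))\,dz,$$
$$\Phi(c)=\frac{r}{\beta\sqrt{2\pi}}\,\mathbb E\big[a\,A(\beta a\cdot c)\big],\qquad a\sim\mathcal N(0,I_d).$$
The map $\Phi$ is the gradient of a convex function. It gives the spike that the moving neurons build at an example whose integrated residual is $c$.

**Theorem 1.** *For any data and any $\gamma>0$, with high probability gradient flow converges to zero loss. The integrated residuals $c_i=\int_0^\infty(y_i-F_t(x_i))\,dt$ satisfy*
$$\sum_lK_{il}c_l+\Phi(c_i)=y_i+o(r), \tag{3}$$
*and $F(x)=\sum_lc_l\,k(\hat x,u_l)+o(r)$ uniformly on $\Omega\setminus\mathcal T$. If*
$$\frac{\sqrt m\,\log r}{\pi\sqrt d\;r^2}\to\varepsilon\in[0,\infty],$$
*then $f(x)/r=S_\varepsilon(\hat x)+o(1)$ uniformly on $\Omega\setminus\mathcal T$.*

*Proof.* See Appendix A.

The proof uses only $|y_i|=O(r)$, so it also applies to other regression targets of that size.

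### 4.2 Storage: The Jacobian Beyond NTK

Let $g\sim\mathcal N(0,1)$. For $\beta>0$ define
$$\lambda(\beta)=\frac{\mathbb E[gB(\tau g)]}{\mathbb E[gA(\tau g)]},\qquad\text{where }\tau>0\text{ solves }\ \mathbb E[gA(\tau g)]=\sqrt{2\pi d}\,\beta .$$
Put $\lambda(0)=1/2$.

**Theorem 2.**

*(a) For any data, if $\beta\to\beta_0\in[0,\infty)$, then $J(x_i)\to\lambda(\beta_0)u_iu_i^T$ in probability. The function $\lambda$ is continuous, lies in $(0,1/2)$ for $\beta>0$, and tends to $0$ at infinity.*

*(b) Suppose that $\gamma<1$, or that $\gamma<4$ and (1) holds. Then with high probability*
$$\|J(x_i)\|\le(\log r)^C\big(m^{-1/2}+\sqrt m/r^2\big).$$

*In both cases every example is an attractor with high probability.*

*Proof.* See Appendix B.

### 4.3 Recall: A Window of Widths

Call the data *generic* if, for each $i$, no nonempty subset of the numbers $(G_{il})_{l\ne i}$ sums to zero. Independent uniform directions are generic almost surely. For fixed $n$ and large $d$, they are also nearly orthogonal with probability close to one.

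**Theorem 3.** *Fix $\theta_0\in(0,\pi/4)$. For every sufficiently large $n$ there is $\delta>0$, independent of $d$, with the following property. Let $\|G-I\|\le\delta$ and $m/r^\gamma\to\mu\in(0,\infty)$. Let $\mathcal C_i$ be the set of points of $\Omega$ within angle $\theta_0$ of $x_i$.*

*(a) If $\gamma<1$, then with probability bounded away from zero, $\mathcal C_i$ contains an attracting fixed point other than $x_i$.*

*(b) If $1<\gamma<2$ and the data are generic, then with high probability $f^k(x)\to x_i$ for every $i$ and every $x\in\mathcal C_i$.*

*(c) If $2<\gamma<4$, then with high probability no example is recalled from any $x\in\Omega\setminus\mathcal T$. For $x\in\mathcal C_i\setminus\mathcal T$ and all large $k$,*
$$|f^k(x)-x_i|\asymp\sqrt m\,\log r/r .$$

*(d) If $\gamma\ge4$, then with probability at least $1-e^{-nd/4}-o(1)$, every $x\in\Omega\setminus\mathcal T$ satisfies $\limsup_k|f^k(x)|\le C$, where $C$ does not depend on $r$.*

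*Proof.* See Appendix C.

Part (b) allows the corruption to be chosen after training. The examples are about $\pi/2$ apart, so no memory can replace $\pi/4$ by a larger angle.

Each threshold has a simple origin. About $m/r$ neurons are unsaturated at a given input, so $\gamma>1$ is needed for their contributions to average. A spike has height about $\sqrt m\log r/r$ and only polylogarithmic width. For $\gamma>2$ it is much taller than it is wide. The output layer then misses the example by the height of the spike, and an approaching orbit never meets the spike that would correct it.

## 5. Conclusion

We determined what a two-layer sigmoid autoencoder learns from large inputs at every polynomial width. Storage and recall turn out to be separate phenomena, and adding neurons can preserve the first while destroying the second.

The results are asymptotic in $r$ with $n$ and $d$ fixed, and we report no simulations. Theorem 2(b) for $\gamma\ge1$ and Theorem 3 require nearly orthogonal data. We do not decide recall at $\gamma=1$ or $\gamma=2$. Widths $m=r^{4-o(1)}$ with $m\ll r^4$ are covered only by Theorem 1.

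## A. Proofs for Section 4.1

### A.1 Conventions and a Useful Lemma

The letters $C$ and $\kappa$ denote large and small positive constants independent of $r$. The notation $\tilde O$ also hides powers of $\ell$. These powers do not depend on $C_0$, which is chosen last. A quantity is *negligible* if it is smaller than every power of $1/r$. All estimates hold with high probability. We write $\varphi$ for the standard Gaussian density, $\varphi_0=\varphi(0)$, and $\mathbf 1_i$ for the $i$th basis vector of $\mathbb R^n$.

A superscript $0$ denotes an initial value. Put
$$z_{ji}=w_j\cdot x_i,\qquad e_i=y_i-F_t(x_i),\qquad c_i(t)=\int_0^te_i,\qquad \Lambda(t)=\int_0^t|e| .$$
Gradient flow reads
$$\dot a_j=m^{-1/2}\sum_l\sigma(z_{jl})e_l,\qquad r\dot w_j=\beta\sum_l\sigma'(z_{jl})(a_j\cdot e_l)u_l. \tag{4}$$

Let $I_j=\{l:|z^0_{jl}|\le\ell^3\}$, $s_{jl}=1\{z_{jl}^0>0\}$ and $\hat K=m^{-1}\sum_js_js_j^T$. Standard tail bounds give $|a_j^0|,|w_j^0|\le C\sqrt\ell$ and $\hat K=K+\tilde O(m^{-1/2})$. By Markov's inequality,
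$$\#\{j:\dim\operatorname{span}(u_l:l\in I_j)\ge q\}=\tilde O(m/r^q). \tag{5}$$

We often use the following uniform bound. Let $\psi_p(a,w)$ be indexed by $p$ in a ball of fixed dimension and polynomial radius. Suppose that on $|a|,|w|\le\ell$ it is $\tilde O(1)$ and polynomially Lipschitz in $p$, and that it grows at most polynomially elsewhere. Truncation, Bernstein's inequality and a union bound over a polynomial-size net give, for all $p$ simultaneously,
$$m^{-1/2}\sum_j\big(\psi_p(a_j^0,w_j^0)-\mathbb E\psi_p\big)=\tilde O\big(\|\psi_p\|_{L^2}+m^{-1/2}\big). \tag{6}$$
For upper bounds involving indicators that depend on $p$, we apply (6) to Lipschitz majorants.

**Lemma 1.** *The functions $A$ and $B$ are odd, $0<A'\le A'(0)=1/6$, and $A'(s)\sim1/|s|$ at infinity. For $s>0$ we have $0<B(s)<A(s)/2$. The function $B$ is bounded, and $B(s)/A(s)\to1/2$ as $s\to0$. Finally, $\int|Z(z,s)-z|\,dz\le|s|$.*

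*Proof.* Let $p=\sigma'\circ\Psi^{-1}$. This function is even, $p(\xi)\sim1/|\xi|$, $\int p^2=1$ and $\int p^3=1/6$. Substituting $\xi=\Psi(z)$ gives
$$A'(s)=\int p(\xi+s)^2p(\xi)\,d\xi,\qquad \int\partial_sZ\,dz=\int p(\xi+s)p(\xi)\,d\xi\le1 .$$
The claims about $A$ and $Z$ follow, with Hölder's inequality giving $A'\le1/6$.

Write $z_0=\Psi^{-1}(\xi)$, $z_1=\Psi^{-1}(\xi+s)$ and $p_k=\sigma'(z_k)$. Averaging with the reflection $\xi\mapsto-\xi-s$ gives
$$A(s)=\int\big(\sigma(z_1)-\sigma(z_0)\big)\frac{p_0+p_1}2\,d\xi,\qquad 2B(s)=\int(z_1-z_0)p_0p_1\,d\xi .$$
For $s>0$, strict log-concavity of $\sigma'$ gives $\sigma(z_1)-\sigma(z_0)>(z_1-z_0)\sqrt{p_0p_1}$. Hence $A>2B>0$. Both integrals are asymptotic to $s/6$ at zero. Cauchy–Schwarz gives $|B|\le\|p\Psi^{-1}\|_2\|p\|_2$. ∎

The lemma implies the properties of $\lambda$ stated in Theorem 2. It also shows that $\Phi(c)$ points along $c$ and that
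$$|\Phi(c)|\asymp\frac r\beta\log(1+\beta|c|),\qquad |\Phi(c)|\sim\frac r{\pi\beta}\log(\beta|c|)\ \text{ as }\beta|c|\to\infty. \tag{7}$$
Moreover $\Phi'(c)=r\varphi_0\,\mathbb E[aa^TA'(\beta a\cdot c)]\succeq0$, and $\Phi'(c)\succeq\kappa rI$ when $\beta|c|$ is bounded.

### A.2 Main Lemmas

**Lemma 2.** *For all $t$ and $j$,*
$$|e(t)|\le Cre^{-\kappa t},\qquad |a_j-a_j^0|\le C\Lambda/\sqrt m,\qquad |w_j-w_j^0|\le C\ell^2/r .$$
*In particular the parameters converge. Up to negligible errors, $w_j$ moves only in $\operatorname{span}(u_l:l\in I_j)$, and if $I_j=\{i\}$ then*
$$z_{ji}(t)=Z\Big(z_{ji}^0,\ \beta\int_0^ta_j\cdot e_i\Big). \tag{8}$$

*Proof.* We start with a geometric fact, akin to the perceptron boundedness theorem (Block & Levin, 1970). If a path $p$ has velocity in $\operatorname{span}\{u_l:|u_l\cdot p|\le M\}$ at all times, then its diameter is at most $C_nM$, with $C_n$ depending only on the data.

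To prove this, induct on the number of vectors and project $p$ onto their span. Choose $C'$ so that $|p|\ge C'M$ implies $|u_l\cdot p|>(C_{n-1}+1)M$ for some $l$. From such a point, the path moves by at most $C_{n-1}M$ before $u_l$ becomes available, so $u_l$ never becomes available. Thus $C_n=2C'+C_{n-1}$ works.

Run the flow until the Gram matrix $m^{-1}\sum_j\sigma(z_{ji})\sigma(z_{jl})$ first has an eigenvalue equal to $\lambda_{\min}(K)/2$. Until then, the output layer alone forces the bound on $e$, and the bound on $a_j$ follows from (4).

Terms of (4) with $|z_{jl}|>\ell^2$ have negligible total effect on $rw_j$. Delete them and apply the geometric fact with $M=\ell^2+1$. This gives the bound on $w_j$. Neurons with $I_j=\emptyset$ therefore stay saturated, and by (5) the Gram matrix is $\hat K+\tilde O(1/r)$. The stopping time is thus infinite.

For $l\notin I_j$ we have $|z_{jl}|\ge\ell^3/2$ throughout. Suppose $I_j=\{i\}$ and $|z_{ji}^0|\le C''\ell^2$, with $C''$ large. Then $\Psi'(z_{ji})\le e^{C\ell^2}$, so
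$$\tfrac d{dt}\Psi(z_{ji})=\beta a_j\cdot e_i+O(e^{-\ell^3/3}|e|).$$
This gives (8). For larger $|z_{ji}^0|$, both sides of (8) equal $z^0_{ji}$ up to a negligible error. ∎

Set $D=C\beta\Lambda^2/\sqrt m$, and note that $D=O(\beta^2)$. The second argument in (8) is within $D$ of $\beta a_j^0\cdot c_i$. We use the decomposition
$$F_t(x)=F_0(x)+\frac1{\sqrt m}\sum_j(a_j-a_j^0)\sigma(w_j\cdot x)+\frac1{\sqrt m}\sum_ja_j^0\big[\sigma(w_j\cdot x)-\sigma(w_j^0\cdot x)\big]. \tag{9}$$

**Lemma 3.** *Uniformly in $t$,*
$$\dot c_i=y_i-\sum_l\hat K_{il}c_l-\Phi(c_i)+R_i, \tag{10}$$
*where*
$$|R_i|\le\tilde O\big(1+\min(\beta^{-1},\Lambda)\big)+\min\Big\{\frac{Cr}\beta\log(1+D),\ \tilde O\Big(\frac{\Lambda^2}{r|c_i|}\Big)\Big\}.$$

*Proof.* Take $x=x_i$ in (9). The first term is $\tilde O(1)$. By (4) and (5), the second is $\sum_l\hat K_{il}c_l+\tilde O(\Lambda/r)$.

In the third term, the $\tilde O(m/r^2)$ neurons with $|I_j|\ge2$ contribute $\tilde O(1/\beta)$. If $\beta\le1$, each preactivation moves by $\tilde O(\beta\Lambda)$, so their contribution is also $\tilde O(\Lambda)$. Apart from these, only neurons with $I_j=\{i\}$ matter.

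For those neurons, replace the second argument of (8) by $\beta a_j^0\cdot c_i$. On $|z|\le\ell^3$, the density of $z^0_{ji}$ restricted to $\{I_j=\{i\}\}$ is $(\varphi_0/r)(1+\tilde O(1/r))$. By (6) with parameter $c_i$, their sum is $\Phi(c_i)+\tilde O(1+\min(\beta^{-1},\Lambda))$.

By monotonicity of $Z$ and (6) with parameters $(c_i,D)$, the replacement costs at most
$$\tilde O(1)+\frac{Cr}\beta\int_{-D}^D\mathbb E\big[|a|A'(\beta a\cdot c_i+s)\big]\,ds .$$
Use $A'(s)\le C/(1+|s|)$. Integrating first in $s$ bounds the integral by $C\log(1+D)$. Integrating first in $a$ bounds it by $\tilde O(D/(\beta|c_i|))$. Since $\beta\sqrt m=r^2$, these give the two stated bounds. ∎

Let $c^*$ solve (10) with $R=0$ and $c^*(0)=0$. When $\beta=O(1)$ we use $K$ in place of $\hat K$ in this definition, so that $c^*$ is deterministic. Also put
$$e_i^\circ(t)=\sqrt d\,r\,Ue^{-t\hat K}\mathbf 1_i,\qquad c_i^\circ(t)=\int_0^te_i^\circ,\qquad \bar t=\min(t,1).$$
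Neither $c^*$ nor $c^\circ$ depends on the $a_j^0$.

**Lemma 4.**

*(a) Suppose $\beta=O(1)$. Then $\Lambda(\infty)$ and $\int_0^\infty|\dot c^*|$ are $O(1)$, $R=\tilde O(1)$, and $c-c^*=\tilde O(1/r)$. Moreover $c_i(\infty)=bu_i+\tilde O(1/r)$, where $\Phi(bu_i)=y_i$ and $15\sqrt d\le b\le C$.*

*(b) Suppose $\gamma<4$ and (1) holds. Then $R=\tilde O(1)$, $c-c^*=\tilde O(\bar t)$, $e-e^\circ=\tilde O(1+r/\beta)$, and*
$$\int_0^t|e-e^\circ|=\tilde O\big((1+r/\beta)\bar t\big),\qquad u_i\cdot c_i^*(t)\ge\kappa r\bar t,$$
$$e_i^\circ(t')\cdot\big(c_i^\circ(t)-c_i^\circ(t')\big)\ge0\quad\text{for }t'\le t. \tag{11}$$

*Proof.* (a) The path $c^*$ is the gradient flow of a convex function whose minimizer is $O(1)$ by (7). It therefore stays in a bounded set, where the Hessian is at least $\kappa rI$. Hence $|\dot c^*|\le Cre^{-\kappa rt}$.

Stop when $|c-c^*|=1$. Before that time $c$ and $D$ are bounded. By (8), the neurons with $I_j=\{i\}$, $|z^0_{ji}|\le1$ and $|a_j^0|\le1$ keep $\sigma'(z_{ji})\ge\kappa$. Their output weights move by $o(1)$, so $\sum a_ja_j^T\succeq\kappa(m/r)I$ over these neurons. Thus $\sum_j|\dot w_j|^2\ge\kappa r|e|^2$, which gives $|e|\le Cre^{-\kappa rt}$ and $\Lambda=O(1)$.

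Lemma 3 now gives $R=\tilde O(1)$, and strong convexity gives $c-c^*=\tilde O(1/r)$. The stopping time is therefore infinite. At $t=\infty$ we get $\Phi(c_i)=y_i+\tilde O(1)$, which yields the formula for $c_i(\infty)$. Finally, $A'\le1/6$ gives $b\ge6\sqrt{2\pi d}>15\sqrt d$.

(b) The left side of (11) is $dr^2p^TGNp$, where $p=e^{-t'\hat K}\mathbf 1_i$ and $N=\hat K^{-1}(I-e^{-(t-t')\hat K})$. Since $\operatorname{cond}N\le\operatorname{cond}\hat K$, condition (1) gives
$$p^TGNp\ge\kappa\min(t-t',1)|p|^2 .$$
This proves (11). Taking $t'=0$ gives $u_i\cdot c_i^\circ\ge\kappa r\bar t$.

By (7) and the logarithmic bound in Lemma 3, both $\Phi$ and $R$ are $\tilde O(1+r/\beta)$. Stability of the linear equation shows that $c-c^\circ$ and $c^*-c^\circ$ are $\tilde O((1+r/\beta)\bar t)$, and that $e-e^\circ=\tilde O(1+r/\beta)$. The integral bound follows because both residuals decay exponentially.

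We now have $|c_i|\ge\kappa r\bar t$ and $\Lambda\le Cr\bar t$. The other bound in Lemma 3 gives $R=\tilde O(1)$. Convexity gives $\frac d{dt}|c-c^*|\le-\kappa|c-c^*|+|R|$, which completes the proof. ∎

**Lemma 5.** *Uniformly for $x\in\Omega$,*
$$F(x)=\sum_lc_lk(\hat x,u_l)+\tilde O\Big(1+\frac r{\sqrt m}+\frac r{(1+\beta)(1+\rho(x))}\Big).$$

*Proof.* By (6), $F_0=\tilde O(1)$. By (4)–(6), for $|x|\le C_\Omega r$ the second term of (9) is
$$\sum_lc_l\tilde k_l(x)+\tilde O\big(\Lambda(r^{-1}+m^{-1/2})\big),\qquad \tilde k_l(x)=\mathbb E\big[\sigma(w\cdot x)1\{w\cdot u_l>0\}\big]. \tag{12}$$
On $\Omega$ we have $\tilde k_l(x)=k(\hat x,u_l)+O(1/r)$.

A summand of the third term is negligible unless $I_j\ne\emptyset$ and $|w_j^0\cdot x|\le\ell^3$. By (6) there are $\tilde O(1+m/(r(1+\rho)))$ such summands. Each is $\tilde O(\min(1,\beta))$, using Lemma 4(a) when $\beta\le1$. ∎

### A.3 Proof of Theorem 1

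Convergence is Lemma 2. Passing to subsequences, we may assume that $\beta$ is bounded or tends to infinity. Then $R=o(r)$, by Lemma 4(a) in the first case and by the logarithmic bound of Lemma 3 in the second. This gives (3), and Lemma 5 gives the formula for $F$.

Suppose $\varepsilon=\infty$. Then $\beta=o(\ell)$, while (3) gives $|\Phi(c_i)|=O(r)$. By (7), $c_i=o(r)$, in agreement with $S_\infty=0$.

Suppose $\varepsilon<\infty$. Take any subsequential limits $\alpha_i$ of $c_i/(\sqrt d\,r)$ and $\psi_i$ of $\Phi(c_i)/(\sqrt d\,r)$. By (7), $|\psi_i|\le\varepsilon$ and $\alpha_i\cdot\psi_i=\varepsilon|\alpha_i|$. By (3), the function $S=\sum_l\alpha_lk(\cdot,u_l)$ satisfies $S(u_i)=u_i-\psi_i$, so it is feasible. Every other feasible $S'$ satisfies
$$\langle S,S'-S\rangle=\sum_i\alpha_i\cdot\big(S'(u_i)-u_i+\psi_i\big)\ge0 .$$
Hence $S=S_\varepsilon$. ∎

## B. Proofs for Section 4.2

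Throughout, $\sqrt d\,J(x_i)=m^{-1/2}\sum_ja_j\sigma'(z_{ji})w_j^T$. Only neurons with $i\in I_j$ matter.

### B.1 Proof of Theorem 2(a)

The initial Jacobian is $\tilde O(r^{-1/2})$ by (6). Replacing $a_j$ by $a_j^0$ costs $\tilde O(1/r)$ by Lemma 4(a). It remains to sum the changes during training of
$$m^{-1/2}a_j^0\sigma'(z_{ji})w_j^T .$$
Each change is $\tilde O(\beta/\sqrt m)$.

Group the neurons by $I=I_j$. Let $\Pi$ project onto $\operatorname{span}(u_l:l\in I)$, and let $q$ be the dimension of this span. Then $\Pi w_j=\tilde O(1/r)$, and $w^\perp=w_j-\Pi w_j$ is constant up to negligible errors. By (5), the groups with $q\ge3$ contribute $\tilde O(1/r)$. So do the $\Pi w_j$ parts of the groups with $q=2$.

**Removing the dependence on the path.** For $q=1$, replace the final $z_{ji}$ by $Z(z_{ji}^0,\beta a_j^0\cdot c_i)$. The total cost is $\tilde O(\sqrt mD/r)=\tilde O(1/r)$.

For $q=2$, the vector $p=r\Pi w_j$ solves, up to negligible errors,
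$$dp=\beta\sum_{l\in I}\sigma'(u_l\cdot p)\,u_l\,(a_j\cdot dc_l).$$
Let $p^*$ solve the same equation with $a_j^0$ and $c^*$. The path $p$ has variation $\tilde O(1)$, so integration by parts bounds the integral against $d(c-c^*)$ by $\tilde O(\beta/r)$. Gronwall's inequality along $c^*$, which has bounded length, gives
$$|p-p^*|\le\tilde O(\beta/r)\,e^{C|a_j^0|}\le\beta r^{-1+o(1)} .$$
Replacing $p$ by $p^*$ therefore costs at most $r^{-1+o(1)}$ in total.

**The $w^\perp$ parts cancel.** For $q\le2$ these summands now have the form $m^{-1/2}\psi(a^0,\Pi w^0)1\{I_j=I\}(w^\perp)^T$, with $\psi=\tilde O(\beta)$. Their fluctuation is $o(1)$ by (6), uniformly in the parameter $c_i$.

Fix $\Pi w^0$ compatible with $I_j=I$. This event removes finitely many slabs from the range of the centered Gaussian $w^\perp$. Each slab lies within $\tilde O(1/r)$ of a hyperplane through the origin. The integral of $w^\perp$ over a union of parallel slabs is $\tilde O(r^{-2})$, and non-parallel slabs meet in measure $\tilde O(r^{-2})$. The expected sum is therefore $\tilde O(\sqrt m\,\beta\,r^{-q}r^{-2})=\tilde O(1/r)$.

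**The main term.** What remains is the $\Pi w_j=z_{ji}u_i/r$ part for $q=1$. By (6) and Lemma 4(a), it equals
$$\frac{\varphi_0}\beta\,\mathbb E[gB(\beta bg)]\,u_iu_i^T+o(1).$$
The equation $\Phi(bu_i)=y_i$ says that $(\varphi_0/\beta)\,\mathbb E[gA(\beta bg)]=\sqrt d$. Dividing by $\sqrt d$ gives the claim. ∎

### B.2 Proof of Theorem 2(b)

We must show that few neurons finish training unsaturated.

**Lemma 6.** *Suppose $\gamma<4$ and (1) holds. Uniformly for $1\le Y\le r^{10}$,*
$$\#\{j:|\Psi(z_{ji}(\infty))|\le Y\}=\tilde O\Big(\frac mr\Big(\frac1{\sqrt m}+\frac1r+\frac Y{\beta r}\Big)\Big).$$

*Proof.* By (5) and Lemma 2, it suffices to treat neurons with $I_j=\{i\}$ and $|z_{ji}^0|\le C''\ell^2$. Up to a negligible multiple of $\bar t$, the function $\xi=\Psi(z_{ji})$ satisfies
$$\xi(t)=\xi(0)+\beta a_j^0\cdot c_i(t)+\frac\beta{\sqrt m}\sum_l\int_0^te_l(t')\cdot\big(c_i(t)-c_i(t')\big)\sigma(z_{jl}(t'))\,dt'. \tag{13}$$
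Replace $c_i$ by $c_i^*$ in the second term. In the third, replace $(e,c)$ by $(e^\circ,c^\circ)$, and replace $\sigma(z_{jl})$ by $s_{jl}$ for $l\ne i$. By Lemma 4(b), the total error is $\tilde O(\beta(1+r/\sqrt m)\bar t)$.

Condition on all the initial hidden weights and on the component of $a_j^0$ orthogonal to $u_i$. Let $\xi^g$ solve the modified equation when $a_j^0\cdot u_i=g$. This is a Volterra equation with the increasing Lipschitz nonlinearity $\sigma\circ\Psi^{-1}$, and its kernel is nonnegative by (11). Picard iteration shows that raising the forcing raises the solution by at least the same amount.

Raising $g$ by $\tau$ raises the forcing by at least $\kappa\tau\beta r\bar t$. Hence, for the true value $g_j$ and some $\tau=\tilde O(m^{-1/2}+r^{-1})$,
$$\xi^{g_j-\tau}\le\xi\le\xi^{g_j+\tau}.$$
Also $g\mapsto\xi^g(\infty)$ increases with slope at least $\kappa\beta r$. Thus $|\xi(\infty)|\le Y$ forces $g_j$ into an interval of length $O(\tau+Y/(\beta r))$ that is determined by the conditioning.

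The variable $g_j$ is an independent standard Gaussian. Markov's inequality and a union bound over dyadic $Y$ finish the proof. ∎

Since $\sigma'(z)\asymp1/(1+|\Psi(z)|)$, summing over dyadic $Y$ gives
$$\sum_j\sigma'(z_{ji})=\tilde O\big((m/r)(m^{-1/2}+r^{-1})\big).$$
Multiplying by $|a_j||w_j|/\sqrt m=\tilde O(m^{-1/2}+r/m)$ proves the bound under (1). If $\gamma<1$, then (5) shows that every $I_j$ is empty, so $J(x_i)$ is negligible for any data. ∎

## C. Proofs for Section 4.3

We take $n$ large and then $\delta$ small, so that (1) holds. Constants in terms written $O(n^{-1/2})$ or $O(\theta/\sqrt n)$ are absolute. When $G=I$,
$$K=\tfrac14(I+\mathbf 1\mathbf 1^T),\qquad K^{-1}=4\Big(I-\frac{\mathbf 1\mathbf 1^T}{n+1}\Big),$$
where $\mathbf 1$ is the all-ones vector. Put $v_l=UK^{-1}\mathbf 1_l$ and $q(u)=K^{-1}(k(u,u_l))_l$, so that $S_0=Uq$.

### C.1 The Map at Scale $r$

**Lemma 7.** *If $u$ makes angle $\theta\in[0,\pi]$ with $u_i$, then, up to errors $O(\theta/\sqrt n)$,*
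$$q_i=1-\frac{2\theta}\pi,\qquad \sum_{l\ne i}q_l=\frac{2\theta}\pi,\qquad |(q_l)_{l\ne i}|\le\frac{2\theta}\pi .$$

*Proof.* We have $q=\mathbf 1_i+K^{-1}\Delta/(2\pi)$, where $\Delta_l=\arcsin(u\cdot u_l)-\arcsin G_{il}$. In particular $\Delta_i=-\theta$.

We claim that the remaining entries $\Delta'$ satisfy $|\Delta'|\le(1+1/n)\theta$. For $\theta$ and $\delta$ small, this follows from $\arcsin'(0)=1$ and $\|U\|^2\le1+\delta$. For $\theta$ bounded below, use $\sum_{l\ne i}(u\cdot u_l)^2\le\sin^2\theta+\delta$ and the monotonicity of $\arcsin(t)/t$. These bound $|\Delta'|$ by $\arcsin(\sin\theta)\le\theta$, plus a term that vanishes uniformly as $\delta\to0$.

For small $\delta$, replacing $K^{-1}$ by its value at $G=I$ changes $K^{-1}\Delta$ by at most $\theta/n$. Substitution now gives the three claims. For the last one, use that $I-\mathbf 1\mathbf 1^T/(n+1)$ has norm at most one on $\mathbb R^{n-1}$. ∎

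Since $\sum_lq_l\ge1/2$, the norm $|S_0|$ is bounded above and below. Enlarge $C_\Omega$ so that $rS_0$ takes values well inside $\Omega$.

For $0<\theta<\pi/4$ we have $2\theta/(\pi-2\theta)<\tan\theta$, because $\sin t/t$ is decreasing. The ratio of the two sides tends to $2/\pi$ at zero. Lemma 7 therefore gives, for large $n$, a constant $\varrho<1$ such that
$$\angle(S_0(u),u_i)\le\varrho\theta,\qquad |S_0(u)-u_i|\le C\theta\qquad(\theta\le\theta_0). \tag{14}$$

### C.2 Proof of Theorem 3(a)

Every $I_j$ is empty. The first layer is therefore frozen up to negligible errors, and
$$a_j/\sqrt{dm}=(r/m)\big(UK^{-1}s_j+o(1)\big).$$
Fix $l\ne i$. Choose a small open ball $W\subset u_i^\perp$ on which $w\cdot u_l$ is positive, $w\cdot u_{l'}$ is negative for $l'\ne i,l$, all are bounded away from zero, and $w\cdot v_l\ge2$. This is possible because the examples are linearly independent and $(K^{-1})_{ll}>0$.

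Consider the event that exactly one neuron has $m|w^0\cdot u_i|\le2|v_l||w^0|+2$, and that this neuron projects into $W$ and has $m\,w^0\cdot u_i\in(-1,-\frac12)$. By the Poisson limit of the binomial law, its probability tends to a positive constant.

On this event, take the ball of radius $\kappa r/m$ about $x_i+(r/m)v_l$. Throughout the ball, the chosen neuron is on and every other neuron has the same state as at $x_i$. All preactivations have size at least $r/(2m)$. Hence $f=x_i+(r/m)(v_l+o(1))$ there, with negligible derivative. The ball contains an attracting fixed point and does not contain $x_i$. ∎

### C.3 Proof of Theorem 3(b)

Lemmas 4(b) and 5 give $f(x)=rS_0(\hat x)+\tilde O(\sqrt r)$ on $\Omega$. By (14), every orbit from $\mathcal C_i$ comes within $r^{0.6}$ of $x_i$. To prove contraction at all smaller scales, we first locate the neurons that have moved.

Let $\eta=r\sqrt{d/m}$, which tends to infinity, and let $L=(4-\gamma)\ell=\log(r^2\eta^2)+O(1)$. Fix a small $\epsilon>0$. For a neuron with $I_j=\{i\}$, write
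$$z=z_{ji},\qquad \zeta=z^0/\ell,\qquad g=a_j^0\cdot u_i,\qquad s=(s_{jl})_{l\ne i}.$$
By (13), $\Psi(z)$ changes by $O(r^2\eta^2)$. Therefore
$$z(\infty)=z^0+o(1)\quad\text{if }|z^0|\ge L+\epsilon\ell. \tag{15}$$
Call the neuron *regular* if $s\ne0$, $|g|\ge\epsilon$, $|a_j^0|\le1/\epsilon$, $|z^0|\le L-\epsilon\ell$ and $\big||\zeta|-2\big|\ge\epsilon$.

**Lemma 8.** *Every regular neuron has $|z(\infty)|=L+O(1)$. Moreover $z(\infty)>0$ if $\zeta>2$, or if $|\zeta|<2$ and $g>0$.*

*Proof.* Put $M_l(t,t')=(e^{-tK}Ge^{-t'K})_{il}$ and $M_s=\sum_{l\ne i}s_lM_l$. By Lemma 4(b), $e_l/(\sqrt d\,r)\to Ue^{-tK}\mathbf 1_l$ uniformly and in $L^1$. On bounded time intervals, $Y=\Psi(z)/r^2$ therefore satisfies
$$\dot Y=\eta\big(g+O(t)+o(1)\big)+\eta^2\int_0^t\big[M_i(t,t')\sigma(z(t'))+M_s(t,t')+o(1)\big]\,dt'. \tag{16}$$
Also $Y(0)=o(\eta^2)$, and $\sigma(z)=1\{Y>0\}+o(1)$ whenever $|Y|\ge1/r$.

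At $G=I$, with $\omega=e^{-(t+t')/4}$, we have $M_l=\omega1\{l=i\}-(\omega-\omega^{n+1})/n$. Thus $M_i$ and $M_i+M_s$ are positive. The function $M_s$ is negative except at the origin, where it vanishes and has negative partial derivatives.

Choose $t_1$ large and then $\delta$ small, both depending only on $n$, so that the following hold.

- The functions $M_i$ and $M_i+M_s$ are positive on $[0,t_1]^2$.
- If $M_s(0,0)<0$, then $M_s<0$ on all of $[0,t_1]^2$.
- The integrals of $M_i+M_s$ and $-M_s$ over $0<t'<t<t_1$ exceed $2\eta^{-2}\int_{t_1}^\infty|\dot Y|$ for large $r$.

The last condition can be met because the residuals decay exponentially. It now suffices to show that $\chi Y\ge1/r$ on $[o(1),t_1]$ for a fixed sign $\chi$, with $\chi=+1$ in the stated cases. Indeed, (16) then gives $\chi Y(\infty)\asymp\eta^2$. By genericity, $M_s(0,0)=\sum_{l\neq i} s_lG_{il}\ne0$.

*Case $M_s(0,0)>0$.* The bracket in (16) is at least $\kappa$ on a small square $[0,t_0]^2$. There $Y\ge\eta^2(\kappa t^2/2-o(1))$. After $t_0$, we have $\dot Y\ge\eta^2(\kappa t-o(1))>0$ as long as $Y\ge1/r$. So $\chi=+1$ works.

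*Case $M_s(0,0)<0$.* Whenever $|Y(t')|\ge1/r$, the bracket has the sign of $Y(t')$ and size at least $\kappa$.

If $|\zeta|>2$, take $\chi=\operatorname{sign}\zeta$, so that $\chi Y(0)\to\infty$. While $\chi Y\ge1/r$ we have $\chi\dot Y\ge-C\eta+\kappa\eta^2t$. The integral of this bound is bounded below by a constant, so $\chi Y$ stays large.

If $|\zeta|<2$, take $\chi=\operatorname{sign}g$. Here $Y(0)=o(1)$, and $\chi\dot Y\ge\epsilon\eta/2$ for $t\le\kappa/\eta$. Thus $\chi Y\ge1/r$ at a time $o(1/\eta)$. As long as this persists,
$$\chi\dot Y\ge\eta(\epsilon-o(1)-Ct)+\kappa\eta^2t>0,$$
so it persists until $t_1$. ∎

**Lemma 9.** *Let $P$ project onto $u_i^\perp$. Uniformly for $|h|\le r^{2/3}$,*
$$|P(f(x_i+h)-x_i)|\le0.995\,|Ph|+o(1)|h|,\qquad |f(x_i+h)-x_i|\le C|Ph|+o(1)|h| .$$

*Proof.* Write $v=Ph$, $z_j=z_{ji}(\infty)$ and $\bar a_j=a_j/\eta=O(1)$. Then
$$f(x_i+h)-x_i=\frac rm\sum_j\bar a_j\big[\sigma(z_j+w_j\cdot h)-\sigma(z_j)\big].$$

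**Neurons that contribute little.** Discard the neurons with $|\Psi(z_j)|\le r^2$ or $|I_j|\ge2$. By Lemma 6 and (5), and since $\gamma<2$, there are at most $r^{-\kappa}m/r$ of them. They contribute $o(1)|h|$.

The remaining neurons have $|z_j|\ge2\ell-1$. By Lemma 2, $w_j\cdot h=\upsilon_j+o(|z_j|)$, where $\upsilon_j=w_j^0\cdot v$. Say that neuron $j$ *switches* if $\upsilon_jz_j<0$ and $|\upsilon_j|\ge(1-\epsilon)|z_j|$. For a neuron that does not switch, the bracket is $\tilde O(|h|)e^{-\epsilon|z_j|/2}$. By (5), such neurons also contribute $o(1)|h|$.

No neuron switches if $|v|\le1$, so assume $|v|>1$. A switching neuron has $|z_{ji}^0|=\tilde O(|v|)$. Below we bound its contribution by a function of its initial weights whose second moment is $\tilde O(|v|/r)$. By (6), replacing the sum by its expectation costs
$$\tilde O\big(\sqrt{r|v|/m}+r/m\big)=o(1)|v| .$$
This step uses $\gamma>1$.

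We also discard switching neurons with $|Pw_j^0\cdot u_l|=\tilde O(|v|/r)$ for some $l\ne i$, at cost $\tilde O(|v|^2/r)$. For the rest, $I_j\subseteq\{i\}$ and $s$ is determined by $Pw_j^0$. Recall that $Pw_j^0$, $z_{ji}^0$ and $a_j^0$ are independent.

**Their output weights.** Equation (4) gives
$$\Big|P\bar a_j-\sum_{l\ne i}s_lPv_l\Big|\le\int_0^\infty|PUe^{-tK}\mathbf 1_i|\,dt+o(1)=O(n^{-1/2}).$$
Fix a unit vector $\vartheta\perp u_i$, which we include among the parameters in (6). Put $X=\sum_{l\ne i}s_l\,v_l\cdot\vartheta$. At $G=I$, the corresponding sum over all $l$ has second moment $\vartheta^TUK^{-1}U^T\vartheta\le4$, and $|Pv_i|=O(n^{-1/2})$. By continuity in $G$,
$$\|X\|_{L^2}\le2+O(n^{-1/2}).$$

**How many switch.** Fix $Pw^0$, and hence $\upsilon$. Put $\tilde\upsilon=|\upsilon|/(1-2\epsilon)$. We bound the length of the set of $z^0$ for which the neuron can switch, averaged over $a^0$.

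Neurons with $|z^0|\ge L+\epsilon\ell$ give length at most $(\tilde\upsilon-L)_+$, by (15). Regular neurons switch only if $\tilde\upsilon\ge L$. Those ending on the positive side give length at most $2L$. By Lemma 8, those ending on the negative side give at most $(L-2\ell)+\frac12\cdot4\ell=L$. The total is at most
$$N=\tilde\upsilon\,1\{\tilde\upsilon\ge L\}+L\,1\{\tilde\upsilon\ge L,\ \upsilon<0\}.$$

Any other switching neuron has $|\upsilon|\ge\ell$ and $|z^0|\le4\ell$. Those with $s=0$ have $|P\bar a_j|=O(n^{-1/2})$ and contribute $O(n^{-1/2})|v|$. Those with $s\ne0$ occupy average length at most $C\epsilon\ell$ and contribute at most $C\epsilon|v|$, with $C$ independent of $\epsilon$.

The density of $z^0$ is at most $\varphi_0/r$. Cauchy–Schwarz now gives
$$|\vartheta\cdot(f(x_i+h)-x_i)|\le\varphi_0\big(2+O(n^{-1/2})\big)\|N\|_{L^2}+\big(O(n^{-1/2})+C\epsilon\big)|v|+o(1)|h| .$$
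Let $Q$ be the Gaussian upper tail and $\alpha=(1-2\epsilon)L/|v|$. Since $\upsilon\sim\mathcal N(0,|v|^2)$,
$$(1-2\epsilon)^2\,\frac{\mathbb EN^2}{|v|^2}=\big[4\alpha\varphi(\alpha)+2Q(\alpha)\big]+\alpha^2Q(\alpha)\le1.36+0.17 .$$
Indeed, the bracket is largest at $\alpha=1/\sqrt2$. The last term is largest where $2Q=\alpha\varphi$, which occurs at some $\alpha<1.2$, and there it equals $\alpha^3\varphi(\alpha)/2<0.17$.

As $2\varphi_0\sqrt{1.53}<0.99$, the first claim follows for large $n$ and small $\epsilon$. The same count with $|\bar a_j|\le C$ gives the second. ∎

Equip displacements with the norm $|Ph|+\kappa|u_i\cdot h|$, for a small fixed $\kappa$. By Lemma 9, each iteration multiplies this norm by at most $0.999$. An orbit that comes within $r^{0.6}$ of $x_i$ therefore stays in the range of the lemma and converges to $x_i$. ∎

### C.4 Proof of Theorem 3(c)

Put
$$H=\frac{r\log(\beta r)}{\pi\sqrt d\,\beta}\asymp\frac{\sqrt m\,\ell}r .$$
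This is $o(r)$ and exceeds every power of $\ell$. Lemma 4(b) and (7) give $\Phi(c_l)=\sqrt d\,H(\hat v_l+o(1))$. Solve (10) at $t=\infty$ and substitute into Lemma 5. Uniformly on $\Omega\setminus\mathcal T$,
$$f(x)=rUq(\hat x)-H\sum_lq_l(\hat x)\hat v_l+o(H). \tag{17}$$

Choose $\nu_i$ with $\nu_i\cdot u_i=0$ and $\nu_i\cdot u_l=1$ for $l\ne i$. Then $\nu_i\cdot v_i=\sum_{l\ne i}(K^{-1})_{li}<0$. Let $\theta=\angle(x,u_i)$. By Lemma 7,
$$\nu_i\cdot f(x)\ge r\theta/2+\kappa H-CH\theta-o(H)\ge\kappa H/2 .$$
This holds for every $i$, so $\rho(f(x))\ge\kappa'H$. Hence $f$ maps $\Omega\setminus\mathcal T$ into itself, and every iterate stays at distance at least $\kappa'H$ from every example.

On $\mathcal C_i\setminus\mathcal T$, (14) and (17) show that the next angle is at most $\varrho\theta+O(H/r)$. This gives the matching upper bound. ∎

### C.5 Proof of Theorem 3(d)

Here $\beta=O(1)$, and Lemma 4(a) applies.

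**The map at every scale.** Let $|x|\le C_\Omega r$. In the third term of (9), neurons with $|I_j|\ge2$ contribute $\tilde O(|x|/r)$. By (8) and (6), that term equals $\sum_l\sqrt m\,\mathbb E\psi_l+\tilde O(r^{-1/2}+|x|/r)$, where $z=w\cdot x_l$ and
$$\psi_l=1\{|z|\le\ell^3\}\,a\Big[\sigma\Big(w\cdot x+\big(Z(z,\beta a\cdot c_l)-z\big)\frac{u_l\cdot x}r\Big)-\sigma(w\cdot x)\Big].$$
By symmetry in $a$, we have $\sqrt m\,\mathbb E\psi_l=\chi_l(x)c_l$ for a scalar $\chi_l(x)$.

Given $(a,z)$, the variable $w\cdot x$ is Gaussian with standard deviation $\rho_l(x)$. Every translate of $\sigma'(w\cdot x)$ therefore has conditional mean at most $\min(1,\varphi_0/\rho_l(x))$. The last bound of Lemma 1 gives
$$|\chi_l(x)|\le|u_l\cdot x|\min\Big(1,\frac1{2\pi\rho_l(x)}\Big). \tag{18}$$
Together with (12) and Lemma 4(a), this yields
$$F(x)=F_0(x)+b\sum_l\big(\tilde k_l(x)+\chi_l(x)\big)u_l+\tilde O\big(r^{-1/2}+|x|/r\big). \tag{19}$$
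For large $C_0$, the error is $o(1)$ on the ball $\mathcal B=\{|x|\le r\ell^{1-C_0}\}$.

**The initial function.** Each $\sigma(w\cdot x)$ is an average of indicators of half-spaces in $w$, a class of VC dimension $d+1$. Condition on the $w_j^0$. Dudley's inequality and the VC covering bound show that the vectors $m^{-1/2}(\sigma(w_j^0\cdot x))_j$ form a set of Gaussian width at most $C\sqrt d$. Chevet's inequality then gives $\mathbb E\sup_x|F_0(x)|\le C\sqrt d$, with $C$ absolute (Vershynin, 2018, Chapter 8).

The supremum is $1$-Lipschitz in the $a_j^0$. For large $n$, Gaussian concentration gives, with probability at least $1-e^{-nd/4}$,
$$\sup_x|F_0(x)|\le\sqrt{nd}\le b\sqrt n/15 .$$

**Orbits are pushed away from the lines.** Take $\delta\le0.1$. At most $17$ indices have $|\hat x\cdot u_l|>1/4$. Since $\sigma-\frac12$ is odd and bounded by $\frac12$, conditioning on $w\cdot x$ gives $|\tilde k_l(x)-\frac14|\le\arcsin|\hat x\cdot u_l|/(2\pi)$. Every other index therefore satisfies
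$$\tilde k_l+\chi_l\ge\frac14-\frac{\arcsin(1/4)+15^{-1/2}}{2\pi}>\frac16 .$$
At $x=0$, every coefficient equals $1/4$. Thus the sum in (19) is at distance at least $\sqrt{0.9(n-18)}/6\ge\sqrt n/7$ from each line $\mathbb Ru_i$. Consequently
$$\rho(f(x))\ge\rho_*:=\frac{b\sqrt n}{14\sqrt d}\qquad\text{for all }x\in\mathcal B. \tag{20}$$

**Collapse.** If $x\in\mathcal B$ and $\rho(x)\ge\rho_*$, then (18) and (19) give
$$|f(x)|\le C+\frac{1.1\,b\,|x|}{2\pi\sqrt d\,\rho_*}\le C+\frac{2.5}{\sqrt n}|x|\le C+\frac{|x|}2. \tag{21}$$

Now start from $x\in\Omega\setminus\mathcal T$. By (18) and (19), both $f(x)$ and $f^2(x)$ have norm $O(r\ell^{-C_0})$, so they lie in $\mathcal B$. From $f^2(x)$ onward, (20) and (21) apply at every step. Hence $\limsup_k|f^k(x)|\le2C$. ∎
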